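# Which rational graph neural networks express GC2?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of [Kha23] asserts that some query of graded modal logic (GC2) is uniformly expressed by no Graph Neural Network (GNN) with rational activations. It cannot be proved at full strength, because it is false: with sum aggregation and the single pole-free activation $x^2+x/(1+x^2)$, GNNs uniformly express every GC2 query. We give a short proof of this fact, and short proofs of the part of the theorem that is true. For polynomial activations, the theorem follows from one finite-difference identity. The same identity handles Lipschitz rational activations. For every other rational activation without real poles, the theorem fails.

## 1. Introduction

A GNN updates the state of each vertex from its own state and the sum of its neighbors' states. Two lines of work study how the power of this model depends on the activation function.

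The first asks which pairs of vertices a fixed GNN can distinguish. Khalife and Basu [KB23] show by a counting argument that a GNN with piecewise polynomial activations confuses the roots of two non-isomorphic trees of depth two. The trees depend on the GNN, and need not be separated by a query fixed in advance.

The second asks which queries a fixed GNN decides on all graphs. ReLU GNNs express all of GC2 [BKM+20, Gro21]. Khalife and Tonelli-Cueto [KT24] show that this fails for bounded Pfaffian activations that converge superpolynomially fast, such as the sigmoid. That class contains no rational function. The failure for all rational activations is the main theorem of Khalife [Kha23], and is quoted in [KT24]. We know of no other proof of it, and of no earlier correction.

**Main contributions.** Our aim was a simpler proof of that theorem. We instead refute it, in its own model, and determine exactly the activations for which it holds.

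- The query proposed in [Kha23] is expressed by a rational GNN with three iterations. No other query can replace it, since one rational activation suffices for all of GC2.
- For polynomial activations the statement of [Kha23] is correct. We prove it in a few lines, with the same query, by exhibiting two trees with equal outputs. Symmetric functions, color refinement, extremal monomials and limits are not needed.
- The statement also holds for Lipschitz rational activations. These include the bounded ones and the pole-free activations of type $(3,2)$ used in [BNT20].

Section 2 fixes the definitions. Section 3 states the results, gives the counterexample and locates the error in [Kha23]. Sections 4 and 5 prove the negative and the positive results, and Section 6 lists open problems. Two appendices complete the classification.

## 2. Preliminaries

### 2.1. Graph neural networks

We use the model of [Kha23]. Graphs are finite, simple and undirected, and each vertex has one of $\ell\ge1$ colors. A *feature* is a real function $f$ of a graph and one of its vertices. We write
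$$(Af)(v)=\sum_{w\in N(v)}f(w),\qquad \deg=A1 .$$
Operations and inequalities on features are pointwise.

A *neural network* is an alternating composition of affine maps and coordinatewise activations, beginning and ending with an affine map. Weights are arbitrary reals. A *GNN* with $T$ iterations is a sequence of neural networks $\mathsf{comb}_0,\dots,\mathsf{comb}_{T-1}$. A vertex of color $i$ starts with the canonical vector $\xi^0(v)=e_i$, and
$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Big).$$
The output $\xi=\xi^T$ is scalar. In a *$\sigma$-GNN* every activation is $\sigma$. Our negative results allow the activation to vary from neuron to neuron.

As in [Kha23], a *rational activation* is a real rational function with no real pole. Euclidean division gives
$$\sigma=p+g, \tag{1}$$
where $p$ is a polynomial, $g$ and $g'$ are bounded on $\mathbb R$, and $g(x)=O(1/|x|)$. Thus $\sigma$ is a polynomial exactly when $g=0$, and is Lipschitz exactly when $p$ has degree at most $1$.

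### 2.2. GC2 and queries

The queries of GC2 are built from the atoms $\mathsf{Col}_i(x)$ by the operations
$$\lnot\phi(x),\qquad \phi(x)\land\psi(x),\qquad \exists^{\ge K}y\,(E(x,y)\land\phi(y))\quad(K\ge1).$$
We write $\mathbf 1_\phi$ for the indicator feature of $\phi$. Two GC2 queries will be used:

- $Q(x)$: every neighbor of $x$ has degree at least $2$. This is the query of [Kha23].
- $Q'(x)$: every neighbor of $x$ has a red neighbor. Here $\ell\ge2$, blue is color $1$ and red is color $2$.

## 3. Uniform expressivity of rational GNNs

**Definition 3.1** ([Gro21, Kha23])**.** A GNN *uniformly expresses* $\phi$ if there is $\epsilon<1/2$ such that, in every graph, $\xi(v)\ge1-\epsilon$ when $v$ satisfies $\phi$, and $\xi(v)\le\epsilon$ otherwise.

The main theorem of [Kha23] claims that some GC2 query is uniformly expressed by no GNN with rational activations. The opposite holds.

**Theorem 3.2.** *Let $\sigma_0(x)=x^2+\dfrac{x}{1+x^2}$. Every GC2 query is uniformly expressed by a $\sigma_0$-GNN.*

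This activation is convenient because
$$x^2=\frac{\sigma_0(x)+\sigma_0(-x)}2,\qquad xy=\frac{(x+y)^2-(x-y)^2}4,\qquad x=x\cdot1. \tag{2}$$
So one hidden layer can copy and multiply its inputs exactly. Two hidden layers compute $1/(1+x^2)=1-x\,(\sigma_0(x)-x^2)$.

**Example 3.3** (the query of [Kha23] is expressible)**.** Let
$$u=\frac1{1+4\,(A\deg)^2\,(\deg-1)^2},\qquad \xi=1-Au .$$
A $\sigma_0$-GNN computes $\deg$, $u$ and $\xi$ in three successive iterations.

If $v$ has a neighbor $w$ of degree $1$, then $u(w)=1$, so $\xi(v)\le0$. Otherwise each neighbor $w$ has $\deg(w)\ge2$ and $(A\deg)(w)\ge\deg(v)$, so $u(w)\le 1/(4\deg(v)^2)$. Summing over the neighbors gives $\xi(v)\ge3/4$. Hence this GNN uniformly expresses $Q$.

**Remark 3.4** (the error in [Kha23])**.** The last lemma of [Kha23, Section 4] considers a root whose $m$ children have $k_1,\dots,k_m$ leaves. It claims that the state of the root is a rational function of the $k_i$ whose degree is bounded independently of $m$. Its proof assumes that summation does not increase degrees, which is true for polynomials but not for fractions. Two iterations already compute $\sum_i1/(1+k_i^2)$, whose reduced denominator $\prod_i(1+k_i^2)$ has degree $2m$.

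The following part of the claim is true.

**Theorem 3.5.**

*(a) No GNN with polynomial activations uniformly expresses $Q$.*

*(b) There is a GC2 query that no GNN with Lipschitz rational activations uniformly expresses. If $\ell\ge2$, one can take $Q'$.*

No further rational activation can be added to this list.

**Theorem 3.6.** *Let $\sigma$ be a rational activation. Then $\sigma$-GNNs uniformly express all GC2 queries if and only if $\sigma$ is neither a polynomial nor Lipschitz.*

## 4. Polynomial and Lipschitz rational GNNs miss a GC2 query

**Overview.** We use trees of depth two, as in [KB23, Kha23], but we regard the states of the root as parameters. The state of a child is then a function of a single variable $k$. We apply to it the classical identity
$$\sum_{k=0}^D(-1)^k\binom Dk P(k)=0\qquad\text{for every polynomial $P$ of degree less than $D$,} \tag{3}$$
familiar from the Prouhet–Tarry–Escott problem. It holds because each finite difference lowers the degree.

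For $n=(n_0,\dots,n_D)\in\mathbb N^{D+1}$, let $U[n]$ be the unicolored tree whose root has, for each $k$, exactly $n_k$ children carrying $k$ leaves. The root satisfies $Q$ if and only if $n_0=0$.

Let $y=(y_0,\dots,y_T)$ be the successive states of the root. A child with $k$ leaves has states $x_t=x_t(k;y)$ and its leaves have states $z_t$, where $x_0=z_0=e_1$ and
$$x_{t+1}=\mathsf{comb}_t(x_t,\;y_t+kz_t),\qquad z_{t+1}=\mathsf{comb}_t(z_t,\;x_t). \tag{4}$$
The root obeys
$$y_0=e_1,\qquad y_{t+1}=\mathsf{comb}_t\Big(y_t,\;\sum_{k=0}^D n_k\,x_t(k;y)\Big). \tag{5}$$
Since $x_t$ involves only $y_0,\dots,y_{t-1}$, these equations define $y=y(n)$ for every real vector $n$.

**Lemma 4.1.** *Let $n,c\in\mathbb R^{D+1}$. If $\sum_k c_k\,x_t(k;y(n))=0$ for all $t<T$, then $y(n+c)=y(n)$.*

*Proof.* The sequence $y(n)$ also satisfies (5) with $n+c$ in place of $n$, and this recursion has a unique solution. ∎

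*Proof of Theorem 3.5(a).* By (4), the coordinates of $x_0,\dots,x_{T-1}$ are polynomials in $(k,y)$. Choose $D\ge1$ larger than their degrees in $k$. By (3), the vector $c_k=(-1)^k\binom Dk$ satisfies the hypothesis of Lemma 4.1 for every $n$.

Take $n_k=\binom Dk$ for odd $k$ and $n_k=0$ for even $k$. Then $n$ and $n+c$ lie in $\mathbb N^{D+1}$, so the roots of $U[n]$ and $U[n+c]$ receive the same output. The first satisfies $Q$ and the second does not, since $n_0=0$ and $n_0+c_0=1$. ∎

We turn to part (b) and assume $\ell\ge2$. The case $\ell=1$ is in Appendix B. Let $U'[n]$ be the tree whose root has, for each $k$, exactly $n_k$ children carrying $k$ red leaves and $D-k$ blue leaves. The root and its children are blue. The root satisfies $Q'$ if and only if $n_0=0$.

Write $r_t$ and $b_t$ for the states of the red and blue leaves of a child. Then (4) is replaced by $x_0=b_0=e_1$, $r_0=e_2$ and
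$$\begin{gathered}x_{t+1}=\mathsf{comb}_t\big(x_t,\;y_t+Db_t+k(r_t-b_t)\big),\\ r_{t+1}=\mathsf{comb}_t(r_t,x_t),\qquad b_{t+1}=\mathsf{comb}_t(b_t,x_t).\end{gathered} \tag{6}$$
Equation (5) and Lemma 4.1 are unchanged.

**Lemma 4.2.** *Fix a GNN with Lipschitz rational activations. There are $D$ and $C$ such that, for every real $y$, some $c\in[-C,C]^{D+1}$ satisfies $c_0=1$ and $\sum_kc_k\,x_t(k;y)=0$ for all $t<T$.*

*Proof.* **Clearing denominators.** For fixed $D$ and $y$, the coordinates of $x_0,\dots,x_{T-1}$ are real rational functions of $k$ without real poles. Let $q$ be their least common denominator, normalized by $q(0)=1$.

Recursion (6) builds these functions from $k$ and constants by a number of arithmetic operations that depends only on the GNN. Their degrees are therefore bounded independently of $D$ and $y$. Fix $D$ so large that $q$ and all the $qx_t$ have degree less than $D$, for every $y$. By (3), the numbers
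$$c_k=(-1)^k\binom Dk q(k)$$
satisfy the required equations, and $c_0=1$.

**Bounding $c$.** It suffices to find $\rho>0$, independent of $y$, such that no $x_t$ has a complex pole with $|k|<\rho$. Indeed, we then have $q(k)=\prod_i(1-k/a_i)$ with all $|a_i|\ge\rho$, so $|q(k)|\le(1+D/\rho)^D$ for $0\le k\le D$.

The derivative of each activation has no pole on $\mathbb R\cup\{\infty\}$, so it is bounded on a complex strip around $\mathbb R$. The activation is holomorphic and Lipschitz on that strip, and real on $\mathbb R$. By composition, there are $\delta,\Lambda>0$ such that each $\mathsf{comb}_t$ is holomorphic and $\Lambda$-Lipschitz on the tube $\|\operatorname{Im}z\|<\delta$. At $k=0$ all states are real, and (6) gives
$$\|r_t(0)-b_t(0)\|\le\sqrt2\,\Lambda^t. \tag{7}$$

We show by induction on $t$ that $x_t,r_t,b_t$ are holomorphic on a disc around $k=0$, and differ there by $O(|k|)$ from their values at $0$, with radius and constant independent of $y$. This is clear for $t=0$. If it holds for $t$, then by (7) every argument of $\mathsf{comb}_t$ in (6) differs by $O(|k|)$ from its real value at $0$, uniformly in $y$. On a smaller disc these arguments stay in the tube, and the Lipschitz bound gives the claim for $t+1$. ∎

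The last step compares leading terms along a generic ray, a standard device that also appears in [BGL+26].

*Proof of Theorem 3.5(b) for $\ell\ge2$.* Suppose that the GNN uniformly expresses $Q'$, and take $D,C$ from Lemma 4.2. For $m\in\mathbb R^D$, the function $y_T(1,m)-\frac12$ is a quotient of polynomials whose denominator has no real zero. Let $F(m)$ be the product of its numerator and denominator. This polynomial has the same sign as the quotient.

Let $m\in\mathbb N^D$. The root of $U'[1,m]$ fails $Q'$, so $F(m)<0$. The root of $U'[0,m]$ satisfies $Q'$. Lemmas 4.1 and 4.2 therefore give $c'\in[-C,C]^D$, depending on $m$, with $y_T(1,m+c')=y_T(0,m)>\frac12$. Hence
$$F(m)<0<F(m+c').$$

Let $F_e$ be the homogeneous part of $F$ of top degree $e$. Choose a vector $\nu$ of positive integers with $F_e(\nu)\ne0$, and put $m=\lambda\nu$ for an integer $\lambda\to\infty$. Both $F(m)$ and $F(m+c')$ equal $\lambda^eF_e(\nu)+O(\lambda^{e-1})$, so they eventually have the same sign. This is a contradiction. ∎

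**Remark 4.3.** The Lipschitz assumption served only to bound $c$. So in two variants of the model, $Q'$ is inexpressible for *all* rational activations.

- *Directed graphs*, with aggregation and quantification over out-neighbors. Orient $U'[n]$ away from the root. Then $x_t$ does not depend on $y$, so $c$ is a fixed vector.
- *Exact outputs*, where $\xi=\mathbf 1_{Q'}$ is required. The rational function $y_T(1,\cdot)$ then vanishes on $\mathbb N^D$, hence everywhere. This contradicts $y_T(1,m+c')=1$, whatever the size of $c'$.

## 5. One rational activation expresses all of GC2

We evaluate subformulas one at a time, as in [BKM+20], but only approximately. The difficulty is that errors add up over a neighborhood. In [KT24] they are controlled by letting the network grow with the maximum degree. Here each vertex instead tells its neighbors what precision it needs.

Let $\mathcal F_\sigma$ be the smallest set of features that contains the constants and the color indicators, and is closed under sums, products, $A$ and $f\mapsto\sigma(f)$. This is the language MPLang of [GSV22] with products added.

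**Lemma 5.1.** *Let $\sigma$ be a non-polynomial rational activation and $\phi$ a GC2 query. For every $M\in\mathcal F_\sigma$ with $M\ge1$, there is $f\in\mathcal F_\sigma$ with $|f-\mathbf 1_\phi|\le1/M$.*

*Proof.* With $g$ as in (1), pick $a$ such that $g(a)\ne0$, and let $h(x)=g(a+x)/g(a)$. Since $g=\sigma-p$, the set $\mathcal F_\sigma$ is closed under $h$. For some $C\ge1$ and all $x\neq0$,
$$h(0)=1,\qquad |h(x)-1|\le C|x|,\qquad |h(x)|\le C/|x| .$$

Call a feature $u$ *approximable* if, for every $M\in\mathcal F_\sigma$ with $M\ge1$, some $f\in\mathcal F_\sigma$ satisfies $|f-u|\le1/M$. Constants and color indicators are approximable. So are sums and differences of approximable features, by using $2M$. We need two more closure properties.

*If $u$ is approximable, so is $Au$.* Given $M$, let $M'=1+A(M\cdot\deg)$ and choose $f$ with $|f-u|\le1/M'$. If $w\in N(v)$, then $v\in N(w)$, so $M'(w)\ge M(v)\deg(v)$. Therefore
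$$|Af-Au|(v)\le\sum_{w\in N(v)}\frac1{M'(w)}\le\frac1{M(v)} .$$

*If $u$ is approximable and integer-valued, then $\mathbf 1_{u=0}$ is approximable.* Given $M$, let $W=2CM$ and choose $f$ with $|f-u|\le1/W^2$. Where $u=0$, we have $|Wf|\le1/W$, so $|h(Wf)-1|\le C/W\le1/M$. Elsewhere $|f|\ge1/2$, so $|h(Wf)|\le2C/W=1/M$. Thus $h(Wf)$ is the required approximation.

The lemma now follows by induction on $\phi$, because
$$\mathbf 1_{\lnot\phi}=1-\mathbf 1_\phi,\qquad \mathbf 1_{\phi\land\psi}=\mathbf 1_{\mathbf 1_\phi+\mathbf 1_\psi-2=0},\qquad \mathbf 1_{\exists^{\ge K}y(E(x,y)\land\phi(y))}=1-\sum_{j=0}^{K-1}\mathbf 1_{A\mathbf 1_\phi-j=0}.\qquad ∎$$

*Proof of Theorem 3.2.* By (2), one iteration of a $\sigma_0$-GNN can keep all features computed so far and append a constant, a sum, a product, an image under $A$ or an image under $\sigma_0$. So every element of $\mathcal F_{\sigma_0}$ is the output of a $\sigma_0$-GNN. Apply Lemma 5.1 with $M=4$. ∎

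For the other activations in Theorem 3.6, we replace the exact products (2) by approximate ones. This is done in Appendix A.

## 6. Discussion and open problems

Rationality alone does not limit the uniform expressivity of GNNs on undirected graphs. A superlinear polynomial part supplies products, a nonzero fractional part supplies a test for zero, and the two together give all of GC2. This settles two questions at the end of [Kha23]: rational GNNs are strictly more expressive than polynomial ones, and the fragment of GC2 they express is the whole logic.

**Question 1.** Which GC2 queries are expressed with polynomial activations, and which with Lipschitz rational activations?

**Question 2.** Are these two fragments comparable?

## Appendix A. Proof of Theorem 3.6

The "only if" direction is Theorem 3.5. The "if" direction follows from Lemma 5.1 with $M=8$ and the next lemma.

**Lemma A.1.** *Let $\sigma$ be a rational activation that is not Lipschitz, and let $f\in\mathcal F_\sigma$. Some $\sigma$-GNN has output $\xi$ with $|\xi-f|\le1/8$.*

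*Proof.* **Approximate products.** In (1), $p$ has degree $d\ge2$. Let $a$ be its leading coefficient. With $\Delta_x\psi(H)=\psi(H+x)-\psi(H)$, put
$$\mu(x,y,H)=\frac{\Delta_x\Delta_y\Delta_1^{d-2}\sigma(H)}{d!\,a}.$$
This is a $\sigma$-network with one hidden layer. The part $p$ contributes exactly $xy$. If $H>0$ and $|x|+|y|\le H/2$, then $g$ is evaluated only at points at least $H/2$, so for a constant $C_0$,
$$|\mu(x,y,H)-xy|\le C_0/H. \tag{8}$$

**The GNN.** Performing one operation at a time computes $f$ exactly in some number $L\ge1$ of *ideal* iterations. In each of them, every new coordinate has the form $\sigma(u)$ or $uu'$, where $u,u'$ are affine functions of the state and of the sum of the neighbors' states. Copies and other affine operations are written $u\cdot1$.

Choose $\tau=\alpha\sigma+\beta$ with $\tau(x)\ge x^2$ for $x\ge0$, which is possible since $d\ge2$. Our GNN has one extra coordinate $H$. The first iteration sets $H=2$, and every later update replaces $H$ by
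$$\tau(H+AH)\ge\max(H+AH,\;H^2).$$

Let $K$ be a constant to be chosen. Apart from updating $H$, the first $1+2L+K$ iterations only preserve the colors. They do so with the map $x\mapsto(\sigma(\theta x)-\sigma(0))/(\sigma(\theta)-\sigma(0))$, where $\sigma(\theta)\neq\sigma(0)$, which fixes $0$ and $1$. The last $L$ iterations follow the ideal ones, with each $uu'$ replaced by $\mu(u,u',H)$. Every iteration uses one hidden layer.

**The error.** Fix a graph and a vertex $v$. Let $B_j$ be the ball of radius $j$ around $v$, and let $Z=2|B_L|\ge2$. Any two vertices of $B_L$ are within distance $2L$, so $H\ge Z$ on $B_L$ after $2L$ updates. Hence $H\ge Z^K$ on $B_L$ throughout the last $L$ iterations.

Let $\eta_i$ be the largest error in a simulated coordinate on $B_{L-i}$ after $i$ of these iterations, so that $\eta_0=0$. Vertices of $B_{L-1}$ have degree less than $Z$, and $\sigma,\sigma'$ grow polynomially. So the ideal values on these balls are bounded by a fixed power of $Z$, as are the Lipschitz constants of the ideal iterations within distance $1$ of those values.

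Consequently there is $\kappa\geq 0$, depending only on $\sigma$ and the ideal iterations, with the following property. If $\eta_{i-1}\le1$, then all arguments $u,u'$ at step $i$ on $B_{L-i}$ have modulus at most $Z^\kappa$, and for $K\ge\kappa+2$ estimate (8) gives
$$\eta_i\le Z^\kappa\eta_{i-1}+C_0Z^{-K}.$$
Choose $K\ge\kappa L+2$ with $LC_02^{\kappa L-K}\le1/8$. This choice does not depend on the graph. By induction, $\eta_i\le iC_0Z^{\kappa i-K}\le1/8$ for all $i\le L$. ∎

## Appendix B. Proof of Theorem 3.5(b) with one color

We imitate the two colors by a well-known pair of graphs with the same number of walks of each length (see [DGR18] for this equivalence). Let $\Gamma_r$ be a $6$-cycle together with an isolated vertex. Let $\Gamma_b$ be the star $K_{1,3}$ with every edge subdivided once.

Write $w_j(u)$ for the number of walks of length $j$ starting at $u$ in these graphs. Both have $7$ vertices and $6$ edges, and both satisfy $w_2=2w_1$. So in both, $\sum_uw_j(u)$ equals $7$ for $j=0$ and $12\cdot2^{j-1}$ for $j\ge1$.

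In $U'[n]$, replace each red leaf by a copy of $\Gamma_r$ and each blue leaf by a copy of $\Gamma_b$. Join all seven vertices of the copy to the parent of the leaf, and give every vertex the same color. Consider the GC2 query "every neighbor has a neighbor of degree $1$". A root with at least two children satisfies it if and only if $n_0=0$. Only such roots matter in the proof of Theorem 3.5(b), since $\lambda\to\infty$.

Let $r_t$ and $b_t$ now be the sums of the seven states in a copy of $\Gamma_r$ and of $\Gamma_b$. The equation for $x_{t+1}$ in (6) is unchanged, and a vertex $u$ of a copy obeys
$$z_{t+1}(u)=\mathsf{comb}_t\Big(z_t(u),\;x_t+\sum_{u'\sim u}z_t(u')\Big),$$
where the sum is taken inside the copy. The proof of Lemma 4.2 applies with these fourteen states included in the induction, provided we replace (7) by another bound on $r_t(0)-b_t(0)$ that is independent of $y$.

By (1), each activation is a linear map plus a bounded function, and hence so is each $\mathsf{comb}_t$. Since $\sum_{u'\sim u}w_j(u')=w_{j+1}(u)$, induction on $t$ gives, at $k=0$,
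$$z_t(u)=\sum_{j\le t}w_j(u)\,\alpha_{t,j}+O(1).$$
Here the vectors $\alpha_{t,j}$ depend on $y$ but not on $u$ or on the type of the copy, and the $O(1)$ is uniform in $y$. Summing over $u$, the equal walk counts give $r_t(0)-b_t(0)=O(1)$, as required. ∎
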